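# SINGLE FUNCTIONAL INDEX QUANTILE REGRESSION: WHEN IS RIGHT-CENSORING INDEPENDENT ALONG EVERY INDEX?

Claude

*Autonomous unpublished manuscript*

JEL Classification: C14, C24, C41

**Abstract:** Uniform results in single functional index quantile regression have been obtained by assuming that the censoring time $C$ is independent of the pair formed by the curve $X$ and the lifetime $T$. Along one index, it would suffice that $T$ and $C$ be independent given $\langle\theta,X\rangle$. This paper asks what that weaker condition means when it is imposed on a dense set of directions $\theta$. Under three hypotheses on the law of $X$, satisfied by every Gaussian curve of infinite rank, it forces $C$ to be independent of $(X,T)$, or $T$ of $(X,C)$. None of the three can be dropped, and the conclusion fails for every non-constant Gaussian covariate of finite rank. With regularity conditions on the lifetimes, the same method determines exactly when the conditional Kaplan–Meier estimator is consistent along all these directions, and bounds the largest asymptotic bias of its hazard from below. In a regular Gaussian single index model with censoring independent of $T$ given $X$, that estimator is consistent either along every index or along almost none.

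**Keywords:** censored data, conditional independence, conditional quantile, functional data, Kaplan–Meier estimator, single index model.

## 1. Introduction

Two obstacles arise when the quantiles of a lifetime $T$ are estimated given a curve $X$. The curve is infinite-dimensional, and the lifetime may be hidden by a censoring time $C$. The first is commonly handled by replacing $X$ with an index $\langle\theta,X\rangle$, and the second by an independence assumption. These remedies interact, because conditional independence need not survive a reduction of the covariate.

The single functional index model goes back to Ferraty, Peuch and Vieu (2003), and the choice of an unknown index was studied by Aït-Saidi, Ferraty, Kassa and Vieu (2008). Censored conditional quantiles were treated by Kadiri, Rabhi and Bouchentouf (2018) and by Hamri, Mekki, Rabhi and Kadiri (2022). Section 4 of the latter paper estimates the law of $T$ given $\langle\theta,X\rangle$, and its quantiles, for all $\theta$ in a set of candidates. It uses a single set of Kaplan–Meier weights, and assumes that $C$ is independent of $(X,T)$.

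This assumption looks like a cost of the method. The conditional Kaplan–Meier estimator (Beran, 1981; Dabrowska, 1989), computed along an index, only requires independence given that index. Other relaxations are due to Stute (1993) and to Lopez, Patilea and Van Keilegom (2013), who also mention Beran's estimator along each candidate index as an option. It is therefore natural to ask which censoring mechanisms are independent of the lifetime along every index, and how much generality is gained by localising the weights.

Earlier work supplies sufficient conditions for particular indices. If $T$ and $C$ are independent given $X$, they remain so given any index that is sufficient for either of them. This is the principle behind propensity and prognostic scores (Rosenbaum and Rubin, 1983; Hansen, 2008). The closest work is that of D'Amour and Franks (2021), in causal inference. For a Gaussian vector and two single index regressions, they exhibit a quadric of valid indices. In the converse direction, Yule (1903) observed that two attributes that are independent in each of two strata remain independent after pooling only if one of them is unrelated to the stratum. We know of no such converse for projections. The Cramér–Wold theorem does not provide one, since conditional independence is a quadratic condition on the law. Independence given every non-zero index does not even imply independence given $X$ (Example 5.1).

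The present paper gives a converse under hypotheses (H1)–(H3) on the law of $X$. These cover Gaussian curves of infinite rank, many curves with independent scores, and Brownian motions with bounded drift. Independence along a dense set of directions then holds only if $C$ is independent of $(X,T)$ or $T$ is independent of $(X,C)$. So, whenever the curve carries any information on the lifetime, the apparently weaker condition is equivalent to the assumption of Hamri et al. (2022). No model for $T$ or $C$ is needed. The reason is specific to functional data: such a curve contains its own source of Gaussian noise, which an index can add in any amount.

Section 2 presents the estimators and the hypotheses, and Section 3 proves this dichotomy. Section 4 adds regularity conditions on the lifetimes. It characterises the consistency of Beran's estimator, bounds its bias, and treats small sets of indices in the Gaussian case. Section 5 gives examples showing that the hypotheses are needed.

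## 2. The model and the estimates

### 2.1. The functional framework

Let $X$ have law $\mu$ on a separable real Hilbert space $\mathcal H$, and let $T$ and $C$ be positive random variables. One observes i.i.d. copies $(X_k,Y_k,\delta_k)$ of $(X,Y,\delta)$, where $Y=T\wedge C$ and $\delta=1_{T\le C}$. Independence is denoted by $\perp$, and none is assumed unless stated. Put $V_\theta=\langle\theta,X\rangle$ and

$$\Psi(\theta,t,x)=\mathbb P(T\le t\mid V_\theta=\langle\theta,x\rangle),\qquad \vartheta_\theta(\gamma,x)=\inf\{t:\Psi(\theta,t,x)\ge\gamma\}.$$

All conditional quantities are computed from regular conditional laws. The $\mathcal N(0,s)$ density is written $\varphi_s$.

Conditioning on $V_\theta$ depends only on the direction of $\theta$. A set $\Theta\subset\mathcal H$ is called **rich** if $\{z\theta:z\in\mathbb R,\ \theta\in\Theta\}$ is dense in $\mathcal H$. The unit sphere is rich, as is a normalising hyperplane $\{\langle\theta,e_1\rangle=1\}$ or a compact Sobolev ellipsoid centred at $0$.

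### 2.2. The estimators

Let $w_k$ be weights with sum one, proportional to $\Gamma(a_n^{-1}|\langle x-X_k,\theta\rangle|)$, and set $0/0=0$. Let $\bar G_n$ be the Kaplan–Meier estimator of the survival function of $C$, computed without the covariates. The weighted estimator of Hamri et al. (2022) and Beran's estimator are

$$\widehat\Psi^W(\theta,t,x)=\sum_{k=1}^n w_k\frac{\delta_k}{\bar G_n(Y_k)}\,\Omega\big(b_n^{-1}(t-Y_k)\big),$$

$$\widehat\Psi^B(\theta,t,x)=1-\prod_{k:\,Y_k\le t,\ \delta_k=1}\Big(1-\frac{w_k}{\sum_j w_j1_{Y_j\ge Y_k}}\Big).$$

Their generalised inverses in $t$ estimate $\vartheta_\theta(\gamma,x)$.

### 2.3. Assumptions on the functional variable

**(H1):** For some $e\ne0$ in $\mathcal H$, the law of $X+ze$ tends to $\mu$ in total variation as $z\to0$.

**(H2):** There exist $\eta_m\in\mathcal H$ and $c_m\in\mathbb R$ such that $(X,V_{\eta_m}-c_m)$ converges in law to $(X,Z)$, where $Z\sim\mathcal N(0,1)$ is independent of $X$.

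**(H3):** Every $V_\theta$ has moments of all orders, and $\sum_{j\ge1}(\mathbb E|V_\theta|^j)^{-1/j}=\infty$.

Hypothesis (H1) is continuity of $\mu$ along one vector (see Bogachev, 2010). Hypothesis (H2) is mixing convergence in the sense of Rényi (1958), and (H3) is Carleman's condition. The following criterion for (H2) adapts the argument of Sudakov (1978) and Diaconis and Freedman (1984).

**Proposition 2.1.** *Suppose that $\mathbb E\|X\|^2<\infty$ and that $X$ has infinitely many standardised principal scores $\xi_j$. If $m^{-1}\sum_{j\le m}\xi_j^2$ tends in probability to a constant $\sigma^2>0$, then (H2) holds.*

**Proof.** Let $g=(g_j)$ be an i.i.d. standard normal sequence independent of $X$. Put $Z_m=m^{-1/2}\sum_{j\le m}g_j\xi_j$ and $\Phi_m=\mathbb E[e^{iV_\theta+i\omega Z_m}\mid g]$. With primes denoting an independent copy of $X$,

$$\mathbb E\Phi_m=\mathbb E\,e^{iV_\theta-\omega^2\sum_{j\le m}\xi_j^2/2m},\qquad \mathbb E|\Phi_m|^2=\mathbb E\,e^{i(V_\theta-V'_\theta)-\omega^2\sum_{j\le m}(\xi_j-\xi_j')^2/2m}.$$

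The scores are orthonormal, so $m^{-1}\sum_{j\le m}\xi_j\xi'_j$ has second moment $1/m$. Hence $\Phi_m\to e^{-\sigma^2\omega^2/2}\,\mathbb Ee^{iV_\theta}$ in $L^2$.

Choose a subsequence and a realisation of $g$ for which this convergence holds on a countable dense set of $(\theta,\omega)$, and for which $\mathbb E[Z_m^2\mid g]=m^{-1}\sum_{j\le m}g_j^2\to1$. For this $g$, the pairs $(X,Z_m/\sigma)$ are tight and every limit has the law of $(X,Z)$. ∎

**Remark 2.1.** Hypotheses (H1)–(H3) hold whenever $X$ has infinitely many i.i.d. standardised scores with a density and an exponential moment; take for $e$ the first eigenfunction. This includes all Gaussian curves of infinite rank, and bounded curves with uniform scores. Moreover, (H1) and (H2) pass to any law that is absolutely continuous with respect to $\mu$, by the first step in the proof of Lemma 3.1. By Girsanov's theorem, all three therefore hold for a Brownian motion with bounded adapted drift.

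### 2.4. Assumptions on the lifetimes and the kernels

Fix a horizon $\tau>0$. The following hypotheses are not used in Section 3.

**(H4):** Given $X$, the lifetime $T$ has a density $\psi(t|X)$ on $[0,\tau]$, bounded by a constant $\|\psi\|_\infty$, and $C$ has a continuous distribution function. Moreover, $\mathbb P(Y>\tau\mid X)>0$ a.s.

**(H5):** $\Gamma$ is bounded and non-increasing on $[0,\infty)$, positive on $[0,1)$ and zero beyond $1$. $\Omega$ is the distribution function of a compactly supported law. Finally, $a_n\to0$, $b_n\to0$ and $na_n/\log n\to\infty$.

Under (H4), the measure $\mathbb P(Y\in dt,\delta=1\mid X)$ has a density $\psi^u(t|X)\le\psi(t|X)$ on $[0,\tau]$. Write

$$S(t|X)=\mathbb P(T\ge t\mid X),\qquad R(t|X)=\mathbb P(Y\ge t\mid X),\qquad h=\psi/S,\qquad \pi=R/S.$$

Thus $h$ is the conditional hazard, and $\pi(t|X)=\mathbb P(C\ge t\mid T\ge t,X)$. The last hypothesis says that the curve matters throughout the follow-up.

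**(H6):** For almost every $t\in[0,\tau]$, the variable $h(t|X)$ is not a.s. constant.

## 3. Independence along every index

**Theorem 3.1.** *Suppose that (H1)–(H3) hold and that $\Theta$ is rich. Then $T\perp C\mid V_\theta$ for every $\theta\in\Theta$ if and only if*

$$C\perp(X,T)\qquad\text{or}\qquad T\perp(X,C).$$

**Proof.** Sufficiency is immediate. For necessity, fix Borel sets $I,I'$ and put

$$f_I=\mathbb P(T\in I\mid X),\qquad g_{I'}=\mathbb P(C\in I'\mid X),\qquad K=\begin{pmatrix}1&g_{I'}\\ f_I&\mathbb P(T\in I,C\in I'\mid X)\end{pmatrix}.$$

By hypothesis, $\det\mathbb E[K\mid V_\theta]=0$ a.s. for every $\theta\in\Theta$. Lemma 3.3 below shows that $K$ has a non-random right or left null vector.

In particular $\det K=0$ a.s. for all $I,I'$, so $T\perp C\mid X$. Reading the null vector on the first row or the first column also shows that, for every pair $(I,I')$, one of $f_I$ and $g_{I'}$ is constant. If every $f_I$ is constant, then $T\perp X$. Otherwise every $g_{I'}$ is constant, and $C\perp X$. Together with $T\perp C\mid X$, these are the two alternatives. ∎

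It remains to prove Lemma 3.3, which rests on two intermediate results. In all three lemmas, $K=(k_{ij}(X))$ is any $2\times2$ matrix of bounded non-negative Borel functions of $X$, the set $\Theta$ is rich, and

$$\varepsilon(K)=\sup_{\theta\in\Theta}\mathbb E\big|\det\mathbb E[K\mid V_\theta]\big|.$$

The first lemma says that independent Gaussian noise may be added to any index.

**Lemma 3.1.** *Assume (H1) and (H2). Let $V=V_\eta-c$, with $\eta\in\mathcal H$ and $c\in\mathbb R$. Then, for every $s>0$,*

$$\int_{\mathbb R}\big|\det\mathbb E[K\varphi_s(u-V)]\big|\,du\le\frac{\varepsilon(K)}{\sqrt{2\pi s}}.$$

**Proof.** *Step 1.* Let $k\ge0$ be $\mu$-integrable. Let $\nu_z$ be the translate of $\nu=k\mu$ by $ze$, and define $\mu_z$ likewise. If $k$ is bounded and continuous, then

$$\|\nu_z-\nu\|\le\|k\|_\infty\|\mu_z-\mu\|+\int|k(x-ze)-k(x)|\,d\mu(x)\longrightarrow0\quad(z\to0).$$

For such $k$, (H2) also gives $\mathbb E[k(X)F(X,V_{\eta_m}-c_m)]\to\mathbb E[k(X)F(X,Z)]$ for every bounded continuous $F$. Both statements extend to integrable $k$ by approximation in $L^1(\mu)$. Put $\varpi(a)=\sup_{|z|\le a}\|\nu_z-\nu\|$.

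*Step 2.* Suppose that $\langle\eta,e\rangle=2\kappa>0$. Since $Z$ is symmetric, the sign of each pair $(\eta_m,c_m)$ may be chosen so that $\langle\eta_m,e\rangle\ge0$. Choose multiples $\theta_m$ of elements of $\Theta$ with $\|\theta_m-\eta-\sqrt s\,\eta_m\|\to0$. We may assume $\langle\theta_m,e\rangle\ge\kappa$ for all $m$. Put $U_m=V_{\theta_m}-c-\sqrt s\,c_m$. Then $(X,U_m)$ converges in law to $(X,V+\sqrt sZ)$.

Let $\nu^m=\mathbb E[k(X)1_{U_m\in\cdot}]$. Translating $\nu$ by $ze$ translates $\nu^m$ by $z\langle\theta_m,e\rangle$. Therefore

$$\sup_m\|\nu^m*\varphi_r-\nu^m\|\le\int\varpi(|y|/\kappa)\varphi_r(y)\,dy\longrightarrow0\quad(r\to0).\tag{3.1}$$

In particular, $\nu^m$ has a density. For fixed $r$, Step 1 gives $(\nu^m*\varphi_r)(u)\to\mathbb E[k(X)\varphi_{s+r}(u-V)]$ for every $u$. The convergence holds in $L^1(du)$ by Scheffé's lemma. Letting $r\to0$ and using (3.1), the density of $\nu^m$ converges in $L^1$ to $\mathbb E[k(X)\varphi_s(u-V)]$.

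*Step 3.* Let $p_m$ be the density of $U_m$, and let $Q_m(u)=p_m(u)\mathbb E[K\mid U_m=u]$. Apply Step 2 to $k=1$ and to each entry of $K$. Along a subsequence, for almost every $u$,

$$p_m(u)\to p(u)=\mathbb E\varphi_s(u-V),\qquad Q_m(u)\to Q(u)=\mathbb E[K\varphi_s(u-V)].$$

By the choice of $\theta_m$, we have $\int_{\{p_m>0\}}|\det Q_m|/p_m\le\varepsilon(K)$. Since $0<p\le(2\pi s)^{-1/2}$, Fatou's lemma gives the result.

If $\langle\eta,e\rangle<0$, replace $e$ by $-e$. If $\langle\eta,e\rangle=0$, apply the result to $\eta+e/j$ and use Fatou's lemma as $j\to\infty$. ∎

Now let $X'$ be an independent copy of $X$, and write $k'_{ij}=k_{ij}(X')$. Put

$$D=k_{11}k'_{22}+k_{22}k'_{11}-k_{12}k'_{21}-k_{21}k'_{12},\qquad M=\frac{V+V'}2,\qquad N=\frac{V-V'}2 .$$

Whenever $g(V)$ is integrable,

$$2\det\mathbb E[Kg(V)]=\mathbb E[D\,g(V)g(V')].\tag{3.2}$$

**Lemma 3.2.** *Under the conditions of Lemma 3.1, for all $\omega\in\mathbb R$ and $\lambda>0$,*

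$$\big|\mathbb E[D\,e^{i\omega M-\lambda N^2}]\big|\le2\sqrt2\,\varepsilon(K)\,e^{\omega^2/4\lambda}.$$

**Proof.** Take $s=1/\lambda$ and $g=\varphi_s(u-\cdot)$ in (3.2). One has

$$\varphi_s(u-V)\varphi_s(u-V')=(4\pi s)^{-1/2}\,\varphi_{s/2}(u-M)\,e^{-N^2/s}.$$

Multiplying (3.2) by $e^{i\omega u}$ and integrating gives

$$2\int e^{i\omega u}\det\mathbb E[K\varphi_s(u-V)]\,du=(4\pi s)^{-1/2}e^{-s\omega^2/4}\,\mathbb E[D\,e^{i\omega M-N^2/s}].$$

Lemma 3.1 bounds the left-hand side. ∎

**Lemma 3.3.** *Assume (H1)–(H3). If $\varepsilon(K)=0$ and $\mathbb EK\ne0$, there is a non-zero $v\in\mathbb R^2$ such that $Kv=0$ a.s. or $K^\top v=0$ a.s.*

**Proof.** Fix $\eta\in\mathcal H$ and let $V=V_\eta$. By Lemma 3.2, the finite signed measure $\mathbb E[D\,1_{(M,N^2)\in\cdot}]$ has zero Fourier–Laplace transform, so it vanishes. The product $g(V)g(V')=g(M+|N|)\,g(M-|N|)$ is a function of $(M,N^2)$. By (3.2), the linear space

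$$\mathcal L_\eta=\{\mathbb E[Kg(V_\eta)]:g\text{ real, bounded and Borel}\}$$

therefore consists of singular matrices.

It is classical that such a space has a common right or left null vector. Indeed, its non-zero elements have the form $\alpha\beta^\top$, and

$$\det(\alpha_1\beta_1^\top+\alpha_2\beta_2^\top)=\det(\alpha_1,\alpha_2)\det(\beta_1,\beta_2).$$

If all the $\alpha$ are parallel, there is a common left null vector. If $\alpha_1$ and $\alpha_2$ are not parallel, then $\beta_1$ and $\beta_2$ are. Every $\alpha$ is then non-parallel to $\alpha_1$ or to $\alpha_2$, so every $\beta$ is parallel to $\beta_1$, and there is a common right null vector.

Each $\mathcal L_\eta$ contains the rank-one matrix $\mathbb EK$. Its right and left null vectors $v_1$ and $v_2$ are unique up to scale and do not depend on $\eta$. Taking $g=\cos$ and $g=\sin$, we find that at every $\eta$ at least one of the continuous functions

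$$F_1(\eta)=\mathbb E[Kv_1e^{iV_\eta}],\qquad F_2(\eta)=\mathbb E[K^\top v_2e^{iV_\eta}]$$

is zero. If $F_2\equiv0$, then $K^\top v_2=0$ a.s., by uniqueness of Fourier transforms on $\mathcal H$.

Otherwise $F_1$ vanishes on a ball, with centre $\eta_0$ say. For any $\zeta\in\mathcal H$, the function $z\mapsto F_1(\eta_0+z\zeta)$ vanishes near $0$. Its $j$-th derivative is bounded by a constant times $m_j=\mathbb E|V_\zeta|^j$, and $(m_j)$ is log-convex. The Denjoy–Carleman theorem (Rudin, 1987, Theorem 19.11) states that a function with these properties vanishes identically when $\sum m_j^{-1/j}=\infty$. Hence $F_1\equiv0$ by (H3), and $Kv_1=0$ a.s. ∎

The last paragraph uses quasi-analyticity in the same way as Cuesta-Albertos, Fraiman and Ransford (2007).

## 4. Asymptotic study

### 4.1. Consistency along a rich set of indices

An estimator is called **consistent along $\theta$** if, for $\mu$-almost every $x$, it converges almost surely to $\Psi(\theta,t,x)$ for all $t<\tau$. For Beran's estimator this is a weaker requirement than $T\perp C\mid V_\theta$, so it needs its own statement.

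**Theorem 4.1.** *Suppose that (H1)–(H5) hold and that $\Theta$ is rich. Then $\widehat\Psi^B$ is consistent along every $\theta\in\Theta$ if and only if, for almost every $t\in[0,\tau]$:*

*(a) $\psi^u(t|X)/R(t|X)=h(t|X)$ a.s.;*

*(b) at least one of $h(t|X)$ and $\pi(t|X)$ is a.s. constant.*

**Proof.** Let a subscript $\theta$ on $\psi,\psi^u,S,R$ denote conditional expectation given $V_\theta$. Put

$$h_\theta=\frac{\psi_\theta}{S_\theta},\qquad h^B_\theta=\frac{\psi^u_\theta}{R_\theta},\qquad K_t=\begin{pmatrix}S(t|X)&R(t|X)\\ \psi(t|X)&\psi^u(t|X)\end{pmatrix}.$$

Then $\Psi=1-\exp(-\int_0^th_\theta)$, and Lemma 4.1 below shows that $\widehat\Psi^B\to1-\exp(-\int_0^th^B_\theta)$. Moreover,

$$\det\mathbb E[K_t\mid V_\theta]=S_\theta(t)R_\theta(t)\big(h^B_\theta(t)-h_\theta(t)\big).\tag{4.1}$$

By Fubini's theorem, consistency along $\theta$ means that (4.1) vanishes a.s. for almost every $t$.

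Suppose that this holds on $\Theta$. A countable dense subset of $\Theta$ is rich, and one null set of times serves all its elements. By Lemma 3.3, for almost every $t$, the columns or the rows of $K_t$ are proportional with a non-random factor. Since $S$ and $R$ are positive, this is exactly (a) and (b). Conversely, such a proportionality passes to $\mathbb E[K_t\mid V_\theta]$ for every $\theta$. ∎

The lemma is the usual consistency argument, carried out without any independence assumption. Put

$$\bar G^*(t)=\exp\Big(-\int_0^t\frac{\mathbb P(Y\in dr,\delta=0)}{\mathbb P(Y\ge r)}\Big).$$

**Lemma 4.1.** *Assume (H4) and (H5), and fix $\theta$. For $\mu$-almost every $x$, almost surely, for all $t<\tau$,*

$$\widehat\Psi^B(\theta,t,x)\to1-\exp\Big(-\int_0^th_\theta^B(r)\,dr\Big),\qquad \widehat\Psi^W(\theta,t,x)\to\int_0^t\frac{\psi^u_\theta(r)}{\bar G^*(r)}\,dr,$$

*where the limits are evaluated at $V_\theta=\langle\theta,x\rangle$.*

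**Proof.** Write $u=\langle\theta,x\rangle$. Let $\chi=1_{Y\le t,\,\delta=j}$, with $j\in\{0,1\}$ and $t$ rational or equal to $\tau$. The differentiation theorem for Radon measures (Mattila, 1995, Chapter 2) gives, for almost every $x$,

$$\liminf_{a\to0}\frac{\mathbb P(|V_\theta-u|\le a)}a>0,\qquad \mathbb E\big[\chi\,\big|\,|V_\theta-u|\le a\big]\to\mathbb E[\chi\mid V_\theta=u].$$

Since $\Gamma(|\cdot|)$ is a mixture of indicators of centred intervals, the same holds for kernel averages. Bernstein's inequality and the Borel–Cantelli lemma then give $\sum_kw_k\chi_k\to\mathbb E[\chi\mid V_\theta=u]$ a.s.

The limits are continuous and monotone in $t$, so the convergence is uniform on $[0,\tau]$. Also $R_\theta(\tau)>0$. Hence the weighted cumulative hazard converges to $\int_0^th^B_\theta$ and its largest jump tends to zero. This gives the first limit.

The same argument, with $w_k=1/n$ and $1-\delta$ in place of $\delta$, shows that $\bar G_n\to\bar G^*$ uniformly on $[0,\tau]$, where $\bar G^*$ is continuous and positive. For every $a>0$, the factor $\Omega(b_n^{-1}(t-y))$ eventually lies between $1_{y\le t-a}$ and $1_{y\le t+a}$. This gives the second limit. ∎

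**Corollary 4.1.** *Suppose that (H1)–(H6) hold and that $\Theta$ is rich.*

*(i) If $\widehat\Psi^B$ is consistent along every $\theta\in\Theta$, then $\widehat\Psi^W$ is consistent along every $\theta\in\mathcal H$.*

*(ii) If $T\perp C\mid X$, then $\widehat\Psi^B$ is consistent along every $\theta\in\Theta$ if and only if $C\wedge\tau\perp(X,T)$.*

**Proof.** (i) By Theorem 4.1 and (H6), for almost every $t$ one has $R=\pi(t)S$ and $\psi^u=\pi(t)\psi$, with $\pi(t)$ non-random. Thus $\mathbb E\psi^u/\mathbb ER$ is the marginal hazard of $T$, and

$$\mathbb P(Y\ge t)=\bar G^*(t)\exp\Big(-\int_0^t\frac{\mathbb E\psi^u}{\mathbb ER}\Big)=\bar G^*(t)\,\mathbb P(T\ge t).$$

So $\bar G^*=\pi$ almost everywhere, and the second limit in Lemma 4.1 is $\int_0^t\psi_\theta=\Psi$.

(ii) Here (a) is automatic and $\pi(t|X)=\mathbb P(C\ge t\mid X)$. By (H6) and continuity in $t$, condition (b) means that $C\wedge\tau\perp X$. Given $T\perp C\mid X$, this is the stated independence. ∎

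Thus, under these hypotheses, localising the Kaplan–Meier weights does not cover any additional censoring mechanism.

### 4.2. Size of the asymptotic bias

The obstruction has a quantitative form, for which (H3) is not needed.

**Theorem 4.2.** *Suppose that (H1), (H2) and (H4) hold and that $\Theta$ is rich. Let $t\le\tau$, let $V_\eta$ be non-constant with a finite fourth moment, and put $V=V_\eta-\mathbb E[V_\eta\mid T\ge t]$. Then*

$$\sup_{\theta\in\Theta}\mathbb E\big|h^B_\theta(t)-h_\theta(t)\big|\ \ge\ \frac{\big(\mathbb E[\psi(t|X)V]\big)^2\,\big(\mathbb E[1_{Y\ge t}V]\big)^2}{40\,\|\psi\|_\infty\,\mathbb EV^4}.$$

The first factor in the numerator compares the mean index of those who fail at $t$ with that of all survivors. The second makes the same comparison for those still under observation.

**Proof.** By (4.1), the left-hand side is at least $\varepsilon(K_t)$. Since $\mathbb E[S(t|X)V]=0$,

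$$\det\mathbb E[K_tV]=-\mathbb E[\psi(t|X)V]\,\mathbb E[1_{Y\ge t}V].$$

For $K_t$ one has $|D|\le2\|\psi\|_\infty$. The result now follows from the next lemma. ∎

**Lemma 4.2.** *Under the conditions of Lemma 3.1, if $|D|\le\Lambda$ and $\mathbb EV^4<\infty$, then*

$$\big(\det\mathbb E[KV]\big)^2\le20\,\Lambda\,\varepsilon(K)\,\mathbb EV^4.$$

**Proof.** For $y\ge0$ and real $z$,

$$\big|e^{-y}\cos z-1+\tfrac12z^2+y\big|\le\tfrac1{24}z^4+\tfrac12z^2y+\tfrac12y^2,\qquad|e^{-2y}-1+2y|\le2y^2.$$

Take $z=\sqrt{2\lambda}\,M$ and $y=\lambda N^2$. Since $M^2-N^2=VV'$,

$$\big|e^{-\lambda N^2}\cos(\sqrt{2\lambda}\,M)-e^{-2\lambda N^2}+\lambda VV'\big|\le\tfrac52\lambda^2(M^2+N^2)^2 .$$

Also $\mathbb E(M^2+N^2)^2\le\mathbb EV^4$. Integrate against $D$, and use (3.2) and Lemma 3.2. As $2\sqrt2\,(1+\exp(1/2))<8$, this yields

$$2\lambda\,\big|\det\mathbb E[KV]\big|\le8\,\varepsilon(K)+\tfrac52\Lambda\lambda^2\,\mathbb EV^4 .$$

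Dividing by $2\lambda$ and minimising over $\lambda>0$ completes the proof. ∎

### 4.3. The Gaussian single index model

In general a rich set cannot be replaced by a small ball (Example 5.5). It can when the curve is Gaussian and the lifetime follows a single index model.

**Theorem 4.3.** *Let $\mathcal H$ be infinite-dimensional and let $X$ be Gaussian with injective covariance operator. Assume (H4)–(H6) and $T\perp C\mid X$, and suppose that $\psi(t|x)$ depends on $x$ only through $\langle\theta_0,x\rangle$. Let $\mathcal V$ consist of $0$ and of the indices along which $\widehat\Psi^B$ is consistent. Then $\mathbb R\theta_0\subset\mathcal V$. If $C\wedge\tau\perp X$, then $\mathcal V=\mathcal H$. Otherwise:*

*(i) $\mathcal V$ is closed and nowhere dense;*

*(ii) $\mathcal V$ is null for every Gaussian law on $\mathcal H$ with injective covariance operator;*

*(iii) $\mathcal V$ contains no convex set with dense linear span.*

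Part (iii) applies, for instance, to arbitrarily small compact Sobolev ellipsoids around $\theta_0$.

**Proof.** Write $V_0=V_{\theta_0}$. The first column of $K_t$ is a function of $V_0$, and the second is $\pi(t|X)$ times the first. So $\mathbb E[K_t\mid V_0]$ is singular, and $\mathbb R\theta_0\subset\mathcal V$. By Remark 2.1 and Corollary 4.1(ii), $\mathcal V=\mathcal H$ exactly when $C\wedge\tau\perp X$.

Suppose that $\mathcal V\neq\mathcal H$. Lemma 4.3 below shows that $\mathcal V$ is closed. Take any $\theta_1\notin\mathcal V$ and any $\theta\notin\operatorname{span}(\theta_0,\theta_1)$. The line $\theta+\mathbb R\theta_1$ avoids $\mathbb R\theta_0$. It is not contained in $\mathcal V$, because $\mathcal V$ is closed and invariant under scaling, and $\theta/z+\theta_1\to\theta_1$ as $z\to\infty$. Lemma 4.3 then shows that

$$\{z\in\mathbb R:\theta+z\theta_1\in\mathcal V\}\ \text{ is countable.}\tag{4.2}$$

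This proves (i).

For (ii), let $\tilde\theta$ be Gaussian with injective covariance operator $\Sigma$. The range of $\Sigma$ is dense, so one may take $\theta_1=\Sigma\zeta\notin\mathcal V$. The non-degenerate normal variable $z=\langle\zeta,\tilde\theta\rangle/\langle\zeta,\Sigma\zeta\rangle$ is independent of $\theta=\tilde\theta-z\theta_1$, and $\theta\notin\operatorname{span}(\theta_0,\theta_1)$ a.s. Now apply (4.2) and Fubini's theorem.

For (iii), suppose that such a set exists. Its positive multiples form a convex cone $P\subset\mathcal V$, and $P-P$ is dense. Choose $\theta,\theta_2\in P$ with $\theta_1=\theta_2-\theta\notin\mathcal V$. After adding the same element of $P$ to both if necessary, $\theta\notin\operatorname{span}(\theta_0,\theta_1)$. The segment from $\theta$ to $\theta_2$ lies in $\mathcal V$, which contradicts (4.2). ∎

**Lemma 4.3.** *Under the assumptions of Theorem 4.3, $\mathcal V$ is closed. Every line that avoids $\mathbb R\theta_0$ either lies in $\mathcal V$ or meets it in a countable set.*

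**Proof.** We may suppose that $X$ is centred and that $\operatorname{Var}V_0=1$. For $\theta\notin\mathbb R\theta_0$, put $c_\theta=\operatorname{Cov}(V_\theta,V_0)$ and $r_\theta=\operatorname{Var}V_\theta-c_\theta^2>0$. Let $Q_t(u)$ be $\mathbb E[K_t\mid V_\theta=u]$ multiplied by the density of $V_\theta$. The entries of its first column are

$$\mathbb E[S(t|X)\varphi_{r_\theta}(u-c_\theta V_0)]\quad\text{and}\quad\mathbb E[\psi(t|X)\varphi_{r_\theta}(u-c_\theta V_0)].$$

For $t_0\le\tau$, define the bounded variable

$$L=\int_0^{t_0}\big\{\psi^u(t|X)S(t|X')-R(t|X)\psi(t|X')\big\}\,dt .$$

Then

$$J_{t_0,\omega}(\theta):=\int_0^{t_0}\!\!\int e^{i\omega u}\det Q_t(u)\,du\,dt=\mathbb E\big[L\,e^{i\omega V_\theta}\varphi_{r_\theta}(V_\theta-c_\theta V_0')\big].$$

By (4.1), $\theta\in\mathcal V$ if and only if $J_{t_0,\omega}(\theta)=0$ for all $t_0$ and $\omega$. Each $J_{t_0,\omega}$ is continuous off $\mathbb R\theta_0$, by dominated convergence. Since $\mathbb R\theta_0\subset\mathcal V$, the set $\mathcal V$ is closed.

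It remains to show that $z\mapsto J_{t_0,\omega}(\theta+z\theta_1)$ is real-analytic when the line avoids $\mathbb R\theta_0$. Along the line, $r$ is a polynomial $r(z)$, positive on $\mathbb R$. The argument of $\varphi$ is $N_0+zN_1$, with $N_0,N_1$ real Gaussian variables. For complex $z$ near a given real point, write $1/(2r(z))=\alpha+i\beta$, with $|\beta|\le\alpha\le\alpha_0$. For real $p,q$,

$$\operatorname{Re}\big[(\alpha+i\beta)(p+iq)^2\big]=\alpha(p^2-q^2)-2\beta pq\ge-2\alpha q^2 .$$

If $|\operatorname{Im}z|\le y$, the integrand is therefore bounded by a constant times $\exp(2\alpha_0y^2N_1^2+y|\omega V_{\theta_1}|)$. This is integrable for small $y$. The integrand is holomorphic in $z$, and hence so is its expectation. ∎

### 4.4. Conditional quantile estimation

**Corollary 4.2.** *Assume (H4), (H5) and $\psi>0$ on $[0,\tau]$. Either estimator of Section 2.2 is consistent along $\theta$ if and only if, for $\mu$-almost every $x$, its inverse $\hat\vartheta_\theta(\gamma,x)$ converges almost surely to $\vartheta_\theta(\gamma,x)$ for all $0<\gamma<\Psi(\theta,\tau,x)$. Hence, when $\psi>0$, Theorems 4.1 and 4.3 and Corollary 4.1 also hold for the quantile estimators.*

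**Proof.** Both estimators are non-decreasing in $t$, and $\Psi$ is continuous and strictly increasing on $[0,\tau]$. So consistency passes to the inverses.

Conversely, suppose that the limit in Lemma 4.1 differs from $\Psi(\theta,t,x)$ at some $t\in(0,\tau)$. Take $\gamma$ strictly between the two values and close to $\Psi(\theta,t,x)$. Then $\vartheta_\theta(\gamma,x)$ lies strictly on one side of $t$, while $\hat\vartheta_\theta(\gamma,x)$ eventually lies in the closed half-line on the other side. ∎

## 5. Examples

Each example specifies $X$ and two bounded non-negative variables $A$ and $B$, neither of them independent of $X$. The times are

$$T=E_1/(1+A),\qquad C=E_2/(1+B),$$

where $E_1,E_2$ are i.i.d. standard exponential and independent of $(X,A,B)$. Then (H4) holds, and independence of $A$ and $B$ given a function of $X$ passes to $T$ and $C$. By uniqueness of Laplace transforms, neither $T\wedge\tau$ nor $C\wedge\tau$ is independent of $X$. Throughout, $(e_j)$ is an orthonormal basis.

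**Example 5.1 (finite rank).** Let $X$ be standard normal in $\mathbb R^d$, and put $k_\rho(x)=(1+\rho)^{(d-1)/2}e^{-\rho\|x\|^2/2}$. For a unit vector $\theta$,

$$\mathbb E[k_\rho(X)\mid V_\theta=u]=e^{-\rho u^2/2}.$$

Take $A,B\in\{0,1\}$ with

$$\mathbb E[A\mid X]=\mathbb E[B\mid X]=2^{-d}k_1(X),\qquad\mathbb E[AB\mid X]=4^{-d}k_2(X).$$

This is possible because $4^{-d}k_2\le2^{-d}k_1\le1/2$. Then $A\perp B\mid V_\theta$ for all $\theta\ne0$, although for $d\ge2$ they are dependent given $X$. An affine change of coordinates covers any Gaussian law of rank $d$. So, for a non-constant Gaussian covariate, the dichotomy of Theorem 3.1 holds if and only if the rank is infinite.

**Example 5.2 (random scale; only (H2) fails).** Let $W$ be a centred Gaussian curve of infinite rank with injective covariance operator, having eigenfunction $e_1$ with eigenvalue $1$. Let $A$ be Bernoulli$(1/2)$, and let $B$ be any bounded, positive, non-constant variable. Take these three independent and put

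$$X=\sqrt B\,W+(2A-1)B\,e_1 .$$

This is built from normal variance-mean mixtures (see Barndorff-Nielsen, Kent and Sørensen, 1982), and it satisfies (H1) and (H3). For $\theta\ne0$, let $m=\langle\theta,e_1\rangle$ and $\kappa=\operatorname{Var}\langle\theta,W\rangle$. The density of $V_\theta$ given $(A,B)$ is

$$e^{(2A-1)um/\kappa}\times\varphi_{B\kappa}(u)\,e^{-Bm^2/2\kappa}.$$

It is a function of $(A,u)$ times a function of $(B,u)$, so $A\perp B\mid V_\theta$ for every $\theta$.

Moreover, $\mathbb P(A=1\mid X,B)=1/(1+e^{-2V_{e_1}})$. Thus $T\perp C\mid X$, the lifetime follows a smooth single index model, and (H6) holds. The conclusions of both Theorem 3.1 and Corollary 4.1(ii) fail. The mean of the squared scores tends to $B/\mathbb EB$, so an arbitrarily small amount of randomness in the limit of Proposition 2.1 can destroy the dichotomy.

**Example 5.3 (only (H1) fails).** Let $X=\sum_j3^{-j}\xi_je_j$, with independent random signs $\xi_j$. Choose the first $m$ coordinates of $\theta$ so that the $2^m$ possible partial sums of $V_\theta$ are distinct. Let the remaining coordinates be $\epsilon2^{-j}$, with $\epsilon>0$ small enough. Then $V_\theta$ determines $X$, and such $\theta$ are dense. The variables $A=B=1_{\xi_1=1}$ are degenerate, hence independent, given any of these indices.

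**Example 5.4 (only (H3) fails).** Let $X=\xi_1e_1+\xi_2e_2+W$. Here $\xi=(\xi_1,\xi_2)$ has a bivariate Student density $p$, and $W$ is an independent Gaussian curve of infinite rank orthogonal to $e_1$ and $e_2$.

We use the Fourier device familiar from counterexamples to Cramér–Wold theorems (see Bélisle, Massé and Ransford, 1997). Take a non-zero real Schwartz function $k_1$ whose Fourier transform is supported in $\{|\omega_1|>|\omega_2|\}$, and put $k_2(y_1,y_2)=k_1(y_2,y_1)$. For small $\epsilon>0$ and $a,b\in\{0,1\}$, let

$$\mathbb P(A=a,B=b\mid X)=\tfrac14+\epsilon\,\frac{(2a-1)k_1(\xi)+(2b-1)k_2(\xi)}{p(\xi)}.$$

On each line through the origin, one of the two Fourier transforms vanishes. So, for each $\theta$, one of the variables $(k_i/p)(\xi)$ has conditional mean zero given $V_\theta$. The conditional law of $(A,B)$ is then a product.

**Example 5.5 (a small set of indices).** Let $X$ be Gaussian of infinite rank with injective covariance operator. Let $A$ and $B$ indicate that $X$ lies in the ball of radius $1/2$ around $2e_1$ and $-2e_1$ respectively. If $\|\theta-e_1\|<1/2$, then $V_\theta$ is positive on the first ball and negative on the second. Given $V_\theta$, one of $A$ and $B$ is therefore degenerate, and they are independent. So richness cannot be replaced by openness in Theorem 3.1.

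## 6. Conclusion

For curves satisfying (H1)–(H3), and a lifetime that depends on the curve, independent censoring along a rich set of indices is the same as independence of $C$ from $(X,T)$. Under (H4)–(H6) in addition, whenever Beran's estimator is consistent along all those indices, so is the estimator with global Kaplan–Meier weights. The hypothesis of Hamri et al. (2022) therefore cannot be relaxed, in this setting, by localising the weights along each candidate index.

These results concern the estimation of $\Psi(\theta,\cdot,\cdot)$ and $\vartheta_\theta$ for many indices. They do not say that an estimator of $\theta_0$ built on Beran's estimator is inconsistent, since a criterion may be biased away from $\theta_0$ and still be optimised there. Example 5.2 shows that curves with a random scale admit genuine exceptions. A description of all such exceptions is not attempted here.
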